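# Max-Plus Monte Carlo Approach to Convex Control Problems: Convergence and the Optimal Sampling Exponent

Claude

*Autonomous unpublished manuscript*

Carmona and Hinz proposed to exploit the convexity of value functions by running least squares Monte Carlo on a cone of convex functions. They left open whether the iteration converges and how much accuracy convexity can buy. We replace their projection by a regression on a max-plus cone, for which value iteration is a contraction on every sample. We consider discounted problems with finitely many positions and actions, bounded rewards, a bounded $d$-dimensional environment, and convex Lipschitz continuation values. We show that $\varepsilon^{-2-d/2}$ adaptively simulated transitions are necessary in the worst case and, up to logarithmic factors, sufficient to find a uniformly $\varepsilon$-optimal decision rule. Compared with Lipschitz problems, convexity thus halves the dimension. If the control does not affect the environment, and the loss is averaged over the visited states, one observed path of that length suffices, without any mixing or density assumption. In both cases the running time is at most cubic in the sample budget, in every fixed dimension.

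**Index Terms:** Markov decision, approximate dynamic programming, convexity, max-plus approximation, minimax rate

## I. INTRODUCTION

Many decision problems in finance and energy involve a few operating positions, such as the levels of a storage facility, and a random environment with several factors. Markov decision theory [5] characterizes their solutions, but computing them requires approximation [23]. The least squares Monte Carlo method [19], [26] estimates the conditional expectations in the optimality equation by regression. For optimal stopping, projected value iteration is a contraction [26]. For general control problems it may diverge, and the usual error bounds [22] require the Bellman images of all candidate functions to be well approximated. Local averaging restores the contraction [13], but is only first-order accurate. For Lipschitz problems in dimension $d$ it uses about $\varepsilon^{-2-d}$ transitions, which is optimal for that class [24], [29].

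Value functions are often convex in the environment. Carmona and Hinz [6] therefore projected on a cone of convex functions, with the aim of retaining the positivity, contractivity and convexity preservation of the true transition. They obtained a fixed point from Brouwer's theorem, without uniqueness, convergence or an error bound. Convergent schemes for known convex dynamics were later given in [15], [28], and consistent convex estimators for the value of a fixed policy in [21]. Convex regression was applied to control in [4], [14]. To our knowledge, the sampling cost of convex control has not been determined.

Results on convex regression suggest that least squares is not the right tool. The minimax root mean square error for Lipschitz convex functions is $n^{-2/(d+4)}$, while least squares over this class attains only $n^{-1/d}$, up to logarithms, when $d\ge5$ [16]. The estimator of [17] is nearly minimax. It requires independent points with a known density bounded above and below, takes time $n^{O(d)}$, and is not designed to be iterated.

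This paper gives a value iteration that is both stable and rate optimal up to logarithms. It converges on every sample (Theorem 1). Under the assumptions of Section II, it attains the rate $n^{-2/(d+4)}$ in three settings:

1. from one path of an uncontrolled environment, for the loss averaged over the visited states (Theorem 2);
2. from the independent samples of [6], if the transitions preserve convex Lipschitz functions and the sampling law covers the controlled process (Theorem 3);
3. from adaptively placed simulations, uniformly over all states (Theorem 4).

In the first and third settings only the *optimal* continuation values need to be regular. The exponent cannot be improved in any of the three, and adaptivity is indispensable in the third (Theorem 5).

Several ingredients are known. Quadratic max-plus bases come from [1], [10], and were combined with sampled transitions in [18]. Their approximation order is that of polytopes [8], [12]. Upper confidence bounds for convex curves based on local averages appear in [9], decreasing optimistic iterates in [25], and partitions derived from candidate value functions in [27]. Counting faces by lattice volume goes back to [2] (see also [3]), and geometric subdivisions of simplices are used in [11], [16]. The new step is to average over a partition built from the current upper bound. On each region the error is concave and non-negative, and hence constant up to a factor close to one. The discount absorbs this factor.

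Section II describes the model and Section III constructs the partition. Section IV defines the iteration. Sections V and VI bound its error, and Section VII contains the lower bounds.

## II. PARTIALLY DETERMINISTIC MARKOV SYSTEMS

Let $P$ and $A$ be finite sets of positions and actions, and let $Z$ be a Borel subset of $\Omega=[0,1]^d$. In state $(p,z)$, action $a$ earns a measurable reward $R(p,z,a)$ and moves the position to $\alpha(p,a)$. The environment moves according to a kernel $k_a(z,dz')$ on $Z$, with transition operator $\tau_a$. The discount factor is $\gamma\in(0,1)$, and rewards are normalized so that $0\le R\le1-\gamma$. The kernels are accessible only through samples. Put
$$Q=P\times A,\qquad M=|Q|,\qquad H=(1-\gamma)^{-1}.$$
We always write $q=(p,a)$. The value function and the continuation values take values in $[0,1]$ and solve
$$V^*(p,z)=\max_{a}\big(R(p,z,a)+\gamma C^*(q,z)\big),\qquad C^*(q,\cdot)=\tau_aV^*(\alpha(q),\cdot).$$
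A decision rule $\pi:P\times Z\to A$ with value $V^\pi$ has *loss*
$$\Delta^\pi(z)=\max_{p}\,(V^*-V^\pi)(p,z).$$

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. Let $L\ge1$ be a known constant. Our standing assumption allows for semiconvexity.

**(C)** Each $C^*(q,\cdot)$ has an extension to $\Omega$ which is $L$-Lipschitz for $|\cdot|_1$ and for which $C^*(q,z)+\frac L2|z|^2$ is convex.

We fix these extensions. In Theorem 3 we need more, namely a quantitative form of hypotheses H1 and H2 of [6]. Let $\mathcal C$ be the set of convex functions $\Omega\to[0,1]$ that are $L$-Lipschitz for $|\cdot|_\infty$.

**(H)** $Z=\Omega$, and for all $p,a$ we have $R(p,\cdot,a)/(1-\gamma)\in\mathcal C$ and $\tau_a\mathcal C\subset\mathcal C$.

The set $\mathcal C$ is closed under convex combinations, suprema and uniform limits. Under (H), value iteration therefore gives $C^*(q,\cdot)\in\mathcal C$, so (H) implies (C).

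**Example.** Let $Z_{t+1}=B_aZ_t+w_{t+1}$, where the i.i.d. noise keeps the state in $\Omega$ and the absolute row sums of $B_a$ are at most one. Then $\tau_a\mathcal C\subset\mathcal C$. After rescaling, this covers the storage problem of [6] with its noise truncated to $[-w,w]$. Indeed, its rewards are affine, and its autoregression with coefficients $0.3$ and $0.65$ leaves $[-20w,20w]^2$ invariant.

Constants in $O(\cdot)$ depend only on $d,L,M,\gamma$. Running times count operations on real numbers, including logarithms, integer parts and evaluations of $R$.

## III. MAX-PLUS APPROXIMATIONS

Fix an integer $m\ge1$ and set
$$U=(m^{-1}\mathbb Z)^d\cap[-1,2]^d,\qquad N=|U|=(3m+1)^d,\qquad h=dL/m^2,\qquad K=6dL.$$
The features are $\phi_u(z)=-L|z-u|^2$ for $u\in U$. For coefficients $b\in\mathbb R^{Q\times U}$ define
$$C^b(q,z)=\max_{u\in U}\big(b_{q,u}+\phi_u(z)\big),\qquad \bar C^b=\min\{1,\max\{0,C^b\}\},$$
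$$W^b(p,z)=\max_a\big(R(p,z,a)+\gamma\bar C^b(q,z)\big).$$
Let $\pi^b$ select the first maximizing action in a fixed order. Put $\mathcal B=\{0,h,2h,\dots,K\}^{Q\times U}$, and let $\lceil b\rceil_h$ denote componentwise rounding up to multiples of $h$.

**Lemma 1.** *Let $b^*_{q,u}=h+\min_\Omega(C^*(q,\cdot)-\phi_u)$. Then $b^*\le K$ and $C^*\le C^{b^*}\le C^*+h$ on $Q\times\Omega$.*

*Proof:* Evaluating at a point of $Z$ gives $b^*\le h+1+4dL\le K$. The upper bound on $C^{b^*}$ is immediate.

Let $f=C^*(q,\cdot)$ and let $y$ be interior to $\Omega$. By (C) there is $s$ with $|s|_\infty\le L$ and
$$f(z)\ge f(y)+\langle s,z-y\rangle-\tfrac L2|z-y|^2,\qquad z\in\Omega.$$
Put $u_0=y+s/(2L)$ and choose $u\in U$ with $|u-u_0|^2\le d/(4m^2)$. Then
$$(f-\phi_u)(z)-(f-\phi_u)(y)\ge2L\langle u_0-u,z-y\rangle+\tfrac L2|z-y|^2\ge-2L|u_0-u|^2\ge-h.$$
Hence $b^*_{q,u}+\phi_u(y)\ge f(y)$. The boundary follows by continuity. □

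For $b\ge b^*$ we thus have $C^*\le\bar C^b\le C^b$ on $Q\times Z$. The error
$$e^b(z)=\max_q(\bar C^b-C^*)(q,z)\in[0,1]$$
then satisfies
$$0\le W^b-V^*\le\gamma e^b,\qquad \Delta^{\pi^b}\le e^b+\gamma\max_a\tau_a\Delta^{\pi^b}.\tag{1}$$
For the last inequality, take $a=\pi^b(p,z)$ and subtract the equation of $V^{\pi^b}$ from
$$V^*(p,z)\le W^b(p,z)\le R(p,z,a)+\gamma C^*(q,z)+\gamma e^b(z).$$

We now associate a partition of $\Omega$ with each $b\in\mathcal B$. Consider on $\mathbb R^d$ the polyhedral convex function
$$\Gamma(z)=\frac m{2L}\sum_{q\in Q}\big(C^b(q,z)+L|z|^2\big)+\sum_{j=1}^d\max\{-z^{(j)},0,z^{(j)}-1\}.$$
Its maximal domains of affinity and their faces form a polyhedral complex. The members contained in $\Omega$ will be called *cells*. Because of the second sum, their relative interiors partition $\Omega$. Every summand of $\Gamma$ is affine on a cell. So on a cell, each $C^b(q,\cdot)$ coincides with a single function $b_{q,u}+\phi_u$.

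Given $z\in\Omega$, start from $y_0=z$. Let $F_j$ be the cell containing $y_j$ in its relative interior, and let $v_j$ be its lexicographically smallest vertex. Stop if $F_j=\{v_j\}$. Otherwise let $y_{j+1}$ be the point where the ray from $v_j$ through $y_j$ leaves $F_j$. Then $F_{j+1}$ is a proper face of $F_j$ that does not contain $v_j$. We obtain a chain $F_0\supsetneq\dots\supsetneq F_l$ with $l\le d$, affinely independent vertices $v_0,\dots,v_l$, and a convex representation $z=\sum_j\lambda_jv_j$ with all $\lambda_j>0$.

Every point $y$ of this relatively open simplex yields the same chain. Indeed, for $l\ge1$ it lies strictly between $v_0$ and a point $y'$ of the open simplex on $v_1,\dots,v_l$. By induction, $y'$ has the chain $F_1,\dots,F_l$. A face of $F_0$ containing $y$ contains $v_0$ and $F_1$, hence $z$, so it equals $F_0$. Thus $y$ is relatively interior to $F_0$, and its ray exits at $y'$.

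These open simplices therefore partition $\Omega$. Put
$$\theta=1-\frac1{4H},\qquad\eta=\frac1{12(d+1)m^2},\qquad\Lambda=1+4H\log(1+1/\eta),$$
and subdivide each simplex according to the *levels*
$$\left\lfloor\frac{\log(1+\lambda_j/\eta)}{\log(1/\theta)}\right\rfloor,\qquad j=0,\dots,l.$$
Each level takes at most $\Lambda$ values. The resulting *regions* form a partition $\mathcal D(b)$ of $\Omega$. Let $\mathcal D=\bigcup_{b\in\mathcal B}\mathcal D(b)$.

**Lemma 2.** *For all $b\in\mathcal B$,*
$$|\mathcal D(b)|\le T:=(20d^2Mm)^d\Lambda^{d+1},\qquad\text{and}\qquad|\mathcal D|\le(N^{4d}\Lambda)^{d+1}.$$

*Proof:* The function $\Gamma$ is a maximum of affine functions whose slopes are integer points of a cube of side $3Mm+2\le5Mm$. We use the standard duality between such a function and the regular subdivision of its slopes [7]. On the relative interior of a cell $F$, the subdifferential of $\Gamma$ is a lattice polytope $F^*$ that determines $F$. If $F'\subset F$, then $F^*$ is a face of $F'^*$. The polytopes $v^*$ of distinct vertices $v$ are $d$-dimensional and have disjoint interiors.

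Chains of cells ending at $v$ thus inject into chains of non-empty faces ending at $v^*$. Their number is at most $2^d$ times the number of complete flags $G_0\subset\dots\subset G_d$ of $v^*$.

Triangulate $v^*$ using its own vertices. A lattice simplex has volume at least $1/d!$, so there are at most $d!\operatorname{vol}(v^*)$ full-dimensional simplices. The triangulation restricts to each $G_j$. We can therefore choose nested $j$-simplices $\Sigma_j\subset G_j$ in it, and these determine $G_j=v^*\cap\operatorname{aff}\Sigma_j$. Hence $v^*$ has at most $(d+1)!\,d!\operatorname{vol}(v^*)$ complete flags. Summing over $v$ gives at most
$$2^d(d+1)!\,d!\,(5Mm)^d\le(20d^2Mm)^d$$
chains, which proves the first bound.

For every $b\in\mathcal B$, each vertex is the intersection of $d$ hyperplanes of the form $\{z^{(j)}=0\}$, $\{z^{(j)}=1\}$ or $\{\phi_u-\phi_{u'}=ih\}$, with $u\ne u'$ and an integer $|i|\le6m^2$. There are at most $2d+N^2(12m^2+1)/2\le N^4$ such hyperplanes, and so at most $N^{4d}$ possible vertices. A region is determined by at most $d+1$ pairs consisting of a vertex and a level. □

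The next lemma is an inequality of Harnack type.

**Lemma 3.** *Let $b\in\mathcal B$ and $q\in Q$. Suppose that $g=(C^b-C^*)(q,\cdot)$ with $b\ge b^*$, or that $g=(C^b-C^{b'})(q,\cdot)$ with $b\ge b'$. Then*
$$\theta g(z)\le g(z')+h\qquad\text{for all }D\in\mathcal D(b),\ z,z'\in D.$$

*Proof:* Let $\Sigma$ be the closed simplex from which $D$ was cut. On $\Sigma$, the function $C^b(q,z)+L|z|^2$ is affine, while $C^*(q,z)+L|z|^2$ and $C^{b'}(q,z)+L|z|^2$ are convex. So $g$ is concave on $\Sigma$. It is also non-negative and $6L$-Lipschitz for $|\cdot|_1$.

Let $\tilde z$ have barycentric coordinates $(\lambda_j+\eta)/(1+(l+1)\eta)$, and define $\tilde z'$ in the same way. Then $|\tilde z-z|_1\le d(d+1)\eta$, so $|g(\tilde z)-g(z)|\le h/2$, and likewise for $z'$.

Since $z$ and $z'$ have the same levels, each barycentric coordinate of $\tilde z'$ is at least $\theta$ times that of $\tilde z$. Thus $\tilde z'=\theta\tilde z+(1-\theta)w$ for some $w\in\Sigma$. Concavity and $g(w)\ge0$ give $g(\tilde z')\ge\theta g(\tilde z)$, and the claim follows. □

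## IV. FIXED POINT CONSTRUCTION

A *sample* consists of points $z_1,\dots,z_n\in Z$ and successors $z_i'(a)\in Z$, $a\in A$. Let $n_D$ be the number of indices with $z_i\in D$, and let $\operatorname{av}_D$ be the average over these indices. For $\mathcal E\subset\mathcal D$ and a parameter $\sigma\ge0$ define
$$(I_{\mathcal E}b)_{q,u}=K\wedge\min_{D\in\mathcal E,\ n_D\ge1}\Big\{\operatorname{av}_D\big[W^b(\alpha(q),z_i'(a))-\phi_u(z_i)\big]+\frac\sigma{\sqrt{n_D}}+h\Big\}.\tag{2}$$
Each feature is thus raised as far as the data in every region of $\mathcal E$ allow. The family $\mathcal D$ is large, so we also consider an iteration that uses only the current partition:
$$b^0\equiv K,\qquad b^{j+1}=b^j\wedge\big\lceil I_{\mathcal D(b^j)}b^j\big\rceil_h.\tag{3}$$

**Theorem 1.** *For every sample and every $\sigma\ge0$ the following hold.*

*(i) The map $I_{\mathcal D}$ is an order preserving $\gamma$-contraction in the maximum norm. Its iterates converge to a unique fixed point $\breve b$. The vector $b=\lceil\breve b\rceil_h$ lies in $\mathcal B$ and satisfies $b\le I_{\mathcal D}b+h$.*

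*(ii) The iteration (3) becomes stationary after at most $6m^2MN$ steps, each costing $O(n(N+\log n))$ operations. Its limit $\hat b\in\mathcal B$ satisfies $\breve b\le\hat b\le I_{\mathcal D(\hat b)}\hat b+h$.*

*Proof:* The map $b\mapsto\bar C^b$ is order preserving and non-expansive. So $b\mapsto W^b$ is order preserving and $\gamma$-Lipschitz, and the averages and minima in (2) retain both properties. Banach's theorem gives $\breve b$. As $W^b\ge0\ge\phi_u$, the values of (2) lie in $[0,K]$. Moreover,
$$\lceil\breve b\rceil_h\le I_{\mathcal D}\breve b+h\le I_{\mathcal D}\lceil\breve b\rceil_h+h.$$

The sequence (3) decreases in $\mathcal B$, and each of its $MN$ components can drop at most $K/h=6m^2$ times. Stationarity gives the upper bound on $\hat b$. If $b^j\ge\breve b$, then $I_{\mathcal D(b^j)}b^j\ge I_{\mathcal D}b^j\ge\breve b$. The lower bound follows by induction.

A step requires only the regions of the sample points. The cell of a point is obtained by keeping its active features active and its boundary coordinates fixed, which gives $O(N)$ linear constraints. Its smallest vertex is found by $d$ linear programs in $d$ variables, each solvable in $O(N)$ operations [20]. The exit point of a ray also costs $O(N)$. Locating and grouping the $n$ points therefore takes $O(n(N+\log n))$ operations, and evaluating (2) takes $O(nN)$. □

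Call the sample *accurate on $\mathcal E$* if, for all $q$ and all $D\in\mathcal E$ with $n_D\ge1$,
$$\big|\operatorname{av}_D[V^*(\alpha(q),z_i'(a))-C^*(q,z_i)]\big|\le\sigma/\sqrt{n_D}.\tag{4}$$
For $\delta\in(0,1)$ we use, except in Theorem 4, the parameters
$$\sigma^2=\log\frac{4Mn(N^{4d}\Lambda)^{d+1}}\delta,\qquad x=\sigma\sqrt{T/n},\qquad\rho=h+x.\tag{5}$$

**Lemma 4.** *(i) If the sample is accurate on $\mathcal E$ and $b\ge b^*$, then $I_{\mathcal E}b\ge b^*$. If it is accurate on $\mathcal D$, then $\breve b\ge b^*$.*

*(ii) Suppose that $z_i'(a)$ has conditional law $k_a(z_i,\cdot)$ given $z_i$ and all points and successors of smaller index. With the choice (5), the sample is accurate on $\mathcal D$ with probability at least $1-\delta/2$.*

*Proof:* By (1) and (4), the braces in (2) are at least $\operatorname{av}_D[C^*(q,z_i)-\phi_u(z_i)]+h\ge b^*_{q,u}$. Also $K\ge b^*$. Iterating $I_{\mathcal D}$ from $b^*$ completes (i).

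For (ii), fix $q$ and $D$, and let $S$ be the sum of the terms averaged in (4). These terms are conditionally centered and lie in intervals of length one. Hoeffding's lemma, applied successively, gives $\mathbb E\exp(\lambda S-\lambda^2n_D/8)\le1$. Taking $\lambda=\pm4\sigma/\sqrt l$ yields
$$\mathbb P(n_D=l,\ |S|>\sigma\sqrt l)\le2e^{-2\sigma^2}.$$
Now sum over $1\le l\le n$, $q$ and $D$, using Lemma 2. □

Since $\log|\mathcal B|=MN\log(6m^2+1)\le T\sigma^2$, the choice (5) also gives
$$M|\mathcal B|e^{-2nx^2}\le Me^{-T\sigma^2}\le\delta/4.\tag{6}$$
For $n\ge3$, take
$$\delta=1/n,\qquad m=\big\lceil(n/\log^{d+2}n)^{1/(d+4)}\big\rceil.\tag{7}$$
Then $\sigma^2T=O(m^d\log^{d+2}n)$, and hence
$$\rho=O\big(n^{-2/(d+4)}\log^2n\big).\tag{8}$$

## V. CONTROL FROM A SINGLE SAMPLE PATH

In storage and switching problems the kernel $k_a=k$ often does not depend on the action. As in the experiment of [6], suppose that we observe one path $Z_1,\dots,Z_{n+1}$, with any initial law. Take $z_t=Z_t$ and $z_t'(a)=Z_{t+1}$, and write $\|f\|_n^2=\frac1n\sum_{t=1}^nf(Z_t)^2$.

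**Theorem 2.** *Assume (C) and $k_a=k$ for all $a$. With probability at least $1-\delta$, both $b=\breve b$ and $b=\hat b$ satisfy $W^b\ge V^*$ on $P\times Z$, and*
$$\|e^b\|_n\le4H\rho,\qquad\frac1n\sum_{t=1}^n\Delta^{\pi^b}(Z_t)\le6H^2\rho.$$
*If in addition $k$ has an invariant law $\mu$ and*
$$\bar t:=\sum_{j\ge0}\ \sup_{z,z',B}|k^j(z,B)-k^j(z',B)|<\infty,$$
*the event can be chosen so that also $\int\Delta^{\pi^b}d\mu\le(6H^2+2\bar tH)\rho$. With the choice (7), $\rho$ obeys (8) and $\hat b$ is computed in $O(n^3)$ operations.*

**Remark.** The loss $\Delta^{\pi^b}(Z_t)$ is not a backtest. It is the expected loss under the true kernel on a fresh future starting from $Z_t$. The first two bounds require neither stationarity nor recurrence of the path.

*Proof:* Suppose that the sample is accurate on $\mathcal D$. Let $b$ be $\hat b$ or $\lceil\breve b\rceil_h$, and write $e=e^b$. By Theorem 1 and Lemma 4,
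$$b\in\mathcal B,\qquad b^*\le\breve b\le b\le I_{\mathcal D(b)}b+h.$$
In particular $V^*\le W^{\breve b}\le W^b$ and $e^{\breve b}\le e$.

Fix $q$ and $D\in\mathcal D(b)$ with $n_D\ge1$, and choose $u$ such that $C^b(q,\cdot)=b_{q,u}+\phi_u$ on $D$. Then (2) gives
$$\operatorname{av}_DC^b(q,Z_t)\le\operatorname{av}_DW^b(\alpha(q),Z_{t+1})+\frac\sigma{\sqrt{n_D}}+2h.$$
By (1) and (4),
$$\operatorname{av}_D(C^b-C^*)(q,Z_t)\le\gamma\operatorname{av}_De(Z_{t+1})+\frac{2\sigma}{\sqrt{n_D}}+2h.$$
Lemma 3 turns this average into a pointwise bound. Maximizing over $q$, we get
$$\theta e(z)\le\gamma\operatorname{av}_De(Z_{t+1})+\frac{2\sigma}{\sqrt{n_D}}+3h,\qquad z\in D\cap Z.\tag{9}$$

Evaluate (9) at $Z_1,\dots,Z_n$ and take root mean squares. By Jensen's inequality and $e\le1$, the first term on the right contributes at most
$$\gamma\Big(\frac1n\sum_{t=1}^ne(Z_{t+1})^2\Big)^{1/2}\le\gamma\|e\|_n+n^{-1/2}.$$
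The second contributes at most $2x$, by Lemma 2. Since $n^{-1/2}\le x$, we obtain $(\theta-\gamma)\|e\|_n\le3\rho$. As $\theta-\gamma=3/(4H)$, this is the first bound.

For each fixed $b\in\mathcal B$ with $b\ge b^*$, put $\Phi^b=\sum_{j\ge0}\gamma^j\tau^je^b$. This function takes values in $[0,H]$ and solves $\Phi^b=e^b+\gamma\tau\Phi^b$. By (1), it dominates the loss of $\pi^{b'}$ whenever $b^*\le b'\le b$. By the Azuma–Hoeffding inequality and (6), with probability at least $1-\delta/4$ all these $b$ satisfy
$$\sum_{t=1}^n\big(\tau\Phi^b(Z_t)-\Phi^b(Z_{t+1})\big)\le nHx.$$
For our two vectors it follows that
$$(1-\gamma)\frac1n\sum_{t=1}^n\Phi^b(Z_t)\le\|e^b\|_n+Hx+\frac Hn\le6H\rho,$$
which gives the second bound.

If $\bar t<\infty$, the function $\Psi^b=\sum_{j\ge0}(\tau^j\Phi^b-\int\Phi^bd\mu)$ has oscillation at most $\bar tH$, and
$$n\int\Phi^bd\mu-\sum_{t=1}^n\Phi^b(Z_t)=\sum_{t=1}^n\big(\tau\Psi^b(Z_t)-\Psi^b(Z_{t+1})\big)+\Psi^b(Z_{n+1})-\Psi^b(Z_1).$$
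The same argument bounds the right side by $\bar tH(nx+1)$ for all these $b$, with probability at least $1-\delta/4$. The three failure probabilities sum to at most $\delta$.

Finally, under (7), Theorem 1(ii) gives $O(nm^{2d+2})=O(n^3)$ operations. □

## VI. CONTROLLED TRANSITIONS

We now let $k_a$ depend on $a$, and begin with the sampling scheme of [6]. The points $z_i$ have law $\mu$, each $z_i'(a)$ is drawn from $k_a(z_i,\cdot)$, and different indices are independent.

Under (H) the iterates can be kept convex. For the next theorem only, redefine $\bar C^b(q,\cdot)$ as the largest element of $\mathcal C$ below $C^b(q,\cdot)^+$. This map is order preserving in $b$. It is non-expansive because $(f-c)^+\in\mathcal C$ whenever $f\in\mathcal C$ and $c\ge0$. For $b\ge b^*$ it still satisfies $C^*\le\bar C^b\le C^b$. So (1), Theorem 1(i) and Lemma 4 remain valid, and now $W^b(p,\cdot)\in\mathcal C$ for every $b$. The scheme thus has all three properties sought in [6].

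**Theorem 3.** *Assume (H), use the convex variant on an independent sample, and put $b=\lceil\breve b\rceil_h$. With probability at least $1-\delta$, we have $W^b\ge V^*$ and*
$$\int(W^b-V^{\pi^b})\,d\nu\le4\kappa HM\rho$$
*for every initial law $\nu$ on $P\times Z$ and every $\kappa$ such that*
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\nu^{\pi^b}(Z_t\in\cdot)\le\kappa\mu.$$

*Proof:* First fix any $b\in\mathcal B$. Put
$$f_q=\tau_aW^b(\alpha(q),\cdot)\in\mathcal C,\qquad\beta_q=(\bar C^b(q,\cdot)-f_q)^+.$$
Lemma 1 applied to the $f_q$, followed by rounding, gives $b'\in\mathcal B$ with $f_q\le C^{b'}(q,\cdot)\le f_q+2h$. Let $b''=b\vee b'$, so that $C^{b''}=C^b\vee C^{b'}$.

For a given $q$, let $S$ be the union of those regions of $\mathcal D(b'')$ on which $C^{b''}(q,\cdot)=b_{q,u}+\phi_u$ for some $u$. On $S$ we have $C^b(q,\cdot)=C^{b''}(q,\cdot)\ge f_q$. Off $S$ we have $C^b(q,\cdot)\le C^{b'}(q,\cdot)$. Hence
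$$\beta_q\le2h+1_S\,(C^b(q,\cdot)-f_q).\tag{10}$$

The independent variables
$$Y_i=1_S(z_i)\big(W^b(\alpha(q),z_i'(a))-f_q(z_i)\big)-\beta_q(z_i)$$
lie in $[-2,1]$ and have mean $-\int\beta_qd\mu$. By Hoeffding's inequality and (6), with probability at least $1-\delta/4$,
$$\int\beta_q\,d\mu\le3x-\frac1n\sum_iY_i\qquad\text{for all }b\in\mathcal B,\ q\in Q.$$

Now take $b=\lceil\breve b\rceil_h$ and apply $b\le I_{\mathcal D}b+h$ on each region making up $S$. Since $\sum_D\sqrt{n_D}\le\sqrt{Tn}$,
$$\frac1n\sum_i1_S(z_i)\big(C^b(q,z_i)-W^b(\alpha(q),z_i'(a))\big)\le x+2h.$$
Together with (10), this gives $-\frac1n\sum_iY_i\le x+4h$, and so $\int\beta_qd\mu\le4\rho$.

For $a=\pi^b(p,z)$ we have
$$(W^b-V^{\pi^b})(p,z)\le\beta_q(z)+\gamma\big[\tau_a(W^b-V^{\pi^b})(\alpha(q),\cdot)\big](z).$$
Bound $\beta_q$ by $\sum_{q'}\beta_{q'}$, iterate, and integrate against $\nu$. This proves the estimate. Lemma 4 gives $W^b\ge V^*$ outside an event of probability $\delta/2$. □

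**Remark.** Under hypotheses of this kind, least squares over an exponentially large net of $\mathcal C$ is another route to the rate, through the analysis of [22]. The point of Theorem 3 is that the rate is attained by the rounded fixed point of a contraction.

If the sample points may be chosen adaptively, both (H) and the coverage condition can be dropped. We return to the original definition of $\bar C^b$. Given $\varepsilon,\delta\in(0,1/2)$, put
$$m=\big\lceil H\sqrt{23dL/\varepsilon}\,\big\rceil,\quad J=\lceil2H\log(6m^2)\rceil,\quad\sigma^2=\log\frac{2JTM}\delta,\quad r=\lceil\sigma^2/h^2\rceil.$$
Divide $\Omega$ into cubes of side $m^{-2}$. We take as given a set $\Xi$ consisting of one point of $Z$ from each cube that meets $Z$.

Run $J$ steps of (3), each on a new sample. At step $j$, select one point $z_D\in D\cap\Xi$ in every region $D\in\mathcal D(b^j)$ that meets $\Xi$. Simulate $r$ independent successors of $z_D$ under each action, so that $n_D=r$.

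**Theorem 4.** *Assume (C). With probability at least $1-\delta$, the vector $b=b^J$ satisfies*
$$0\le W^b-V^*\le\varepsilon\ \text{ on }P\times Z,\qquad\sup_{z\in Z}\Delta^{\pi^b}(z)\le\varepsilon.$$
*At most $JT|A|r$ transitions are simulated. For $\delta=\varepsilon$ this number is $O(\varepsilon^{-2-d/2}\log^{d+3}(1/\varepsilon))$, and the number of operations is $O(\varepsilon^{-3(2+d/2)})$.*

*Proof:* Apply Hoeffding's inequality conditionally on the earlier steps. With probability at least $1-2JTMe^{-2\sigma^2}\ge1-\delta$, each sample is accurate on its own partition. By Lemma 4(i), all $b^j$ then dominate $b^*$.

Let $E_j=\sup_{Q\times Z}(C^{b^j}-C^*)$, so that $E_0\le K$. Fix $j$ and $q$, and put
$$g=(C^{b^j}-C^*)(q,\cdot),\qquad g'=(C^{b^j}-C^{b^{j+1}})(q,\cdot).$$
On $Z$ we have $0\le g'\le g\le E_j$, and the new error is $g-g'$. Since $\sigma/\sqrt r\le h$, relations (1)–(4) give, for every $u$,
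$$b^{j+1}_{q,u}+\phi_u(z_D)\le C^*(q,z_D)+\gamma E_j+4h.$$
That is, $(g-g')(z_D)\le\gamma E_j+4h$.

Lemma 3 applies to both $g$ and $g'$. For $z\in D\cap\Xi$ it yields
$$g(z)\le g(z_D)+(1-\theta)E_j+h,\qquad g'(z)\ge g'(z_D)-(1-\theta)E_j-h.$$
The function $g-g'$ is $5L$-Lipschitz for $|\cdot|_1$, so passing from $\Xi$ to $Z$ costs at most $5h$. Therefore
$$E_{j+1}\le\big(\gamma+2(1-\theta)\big)E_j+11h=\Big(1-\frac1{2H}\Big)E_j+11h.$$
It follows that $E_J\le h+22Hh\le\varepsilon/H$, and (1) gives both error bounds.

For $\delta=\varepsilon$ we have $J=O(\log(1/\varepsilon))$, $T=O(\varepsilon^{-d/2}\log^{d+1}(1/\varepsilon))$ and $r=O(\varepsilon^{-2}\log(1/\varepsilon))$. Each step locates at most $m^{2d}$ points and treats a sample of size at most $Tr$. As in Theorem 1, the total work is $O(J(m^{2d}+Tr)N)$, which is within the stated bound. □

## VII. LOWER BOUNDS

A *procedure* knows $R$, $\alpha$ and $\gamma$. It draws $n$ transitions and returns a decision rule. The pair $(z,a)$ from which a transition is drawn may depend on earlier outcomes and on auxiliary randomness. All three sampling schemes above are of this form. A procedure is *non-adaptive* if it chooses all pairs before seeing any outcome.

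**Theorem 5.** *There is $c=c(d,\gamma)>0$ such that the following hold for every $n\ge1$. The problems in question have four positions and two actions, and satisfy (H) with $L=2$.*

*(i) For every procedure there is a problem with an action-independent kernel on which, with probability at least $1/7$,*
$$\inf_z\Delta^\pi(z)\ge c\,n^{-2/(d+4)}.$$

*(ii) For every non-adaptive procedure there is a problem on which, with probability at least $1/4$,*
$$\sup_z\Delta^\pi(z)\ge c\,n^{-1/(d+2)}.$$

*Proof:* We use the classical arguments of Assouad and Le Cam. Let $\nu_0$ be uniform on $\Omega$ and $\nu_1$ uniform on $\{0,1\}^d$. By Jensen's inequality, $\nu_0\varphi\le\nu_1\varphi$ for convex $\varphi$. For $f\in\mathcal C$ with values in $[1/4,3/4]$, define
$$k^f(z,\cdot)=(1-f(z))\nu_0+f(z)\nu_1.$$
Its operator $\varphi\mapsto\nu_0\varphi+(\nu_1\varphi-\nu_0\varphi)f$ preserves $\mathcal C$. The relative entropy between $k^f(z,\cdot)$ and $k^{f'}(z,\cdot)$ is that of two Bernoulli laws, and is at most $6(f(z)-f'(z))^2$.

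(i) Put $f_0(z)=3/8+|z|^2/(4d)$ and $P=\{0,1,2,3\}$, with the following rewards and moves.

- Position 0 pays nothing and leads to 1.
- At position 1, *stopping* pays $\gamma(1-\gamma)(1+f_0(z))/2$ and leads to 3. *Waiting* pays nothing and leads to 2.
- Position 2 pays $(1-\gamma)|2z^{(1)}-1|$ and leads to 3.
- Position 3 is absorbing and pays nothing.

Under $k^f$, waiting is worth $\gamma(1-\gamma)(1+f(z))/2$. Since $k^f(z,\cdot)\ge\nu_0/4$, starting at position 0 shows that
$$\inf_z\Delta^\pi(z)\ge\frac{\gamma^2(1-\gamma)}8X,\qquad X=\int_\Omega|f-f_0|(y)\,1\{\pi(1,y)\text{ is not optimal}\}\,dy.\tag{11}$$

Fix a smooth non-zero $\chi$ supported in $(0,1)^d$, with $0\le\chi\le1/8$, $|\nabla\chi|_1\le1/2$ and $\|\nabla^2\chi\|\le1/(2d)$. Let $m=\lceil n^{1/(d+4)}\rceil$, and divide $\Omega$ into $m^d$ equal cubes with lower corners $x_j$. For $\omega\in\{-1,1\}^{m^d}$, the function
$$f_\omega(z)=f_0(z)+m^{-2}\sum_j\omega_j\chi(m(z-x_j))$$
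belongs to $\mathcal C$ and has values in $[1/4,3/4]$.

Let $\omega^j$ be $\omega$ with its $j$th sign reversed, and let $n_j$ count the transitions drawn from the interior of cube $j$. By the chain rule, the relative entropy between the laws of the observations under $\omega$ and $\omega^j$ is at most $\frac12m^{-4}\mathbb E_\omega n_j$. Its average over $j$ and $\omega$ is at most $1/2$. By Pinsker's and Jensen's inequalities, so is the average total variation distance.

Where the $j$th bump is positive, the optimal actions under $\omega$ and $\omega^j$ differ. The two error probabilities therefore sum to at least one minus this distance. With $\bar X=m^{-2}\int\chi$, it follows that $\mathbb E_\omega X\ge\bar X/4$ for some $\omega$. As $X\le\bar X$, we get $\mathbb P_\omega(X\ge\bar X/8)\ge1/7$, and (11) concludes.

(ii) Now let both actions at position 1 pay nothing and lead to 2. Take $m=\lceil n^{1/(d+2)}\rceil$. Among the $m^d$ open cubes, one receives at most $nm^{-d}$ draws in expectation. Let $y$ be its center, and put
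$$f(z)=\tfrac14+\tfrac12|z-y|_\infty,\qquad f'=\max\Big\{f,\tfrac14+\tfrac1{4m}\Big\}.$$
These functions differ only in that cube, by at most $1/(4m)$, with equality at $y$.

Assign the kernels $k^f$ and $k^{f'}$ to the two actions in either order. The relative entropy between the two laws of the observations is at most $\frac6{16}nm^{-d-2}\le\frac12$. So for one of the two orders, the procedure chooses the wrong action at $(1,y)$ with probability at least $1/4$. It then loses $\gamma(1-\gamma)/(8m)$. □

**Remark.** Part (i) bounds the loss at every starting point, so it applies to averaged and to uniform losses. Its kernels have $\bar t\le2$ and are dominated by $2\mu$ for $\mu=(\nu_0+\nu_1)/2$. Hence the exponent is optimal in each of Theorems 2, 3 and 4.

## VIII. CONCLUSION

For bounded control problems with finitely many positions and actions and Lipschitz continuation values, convexity lowers the sampling exponent from $2+d$ to $2+d/2$. The full gain is attained by a value iteration that converges on every sample. For averaged loss, one path of an uncontrolled environment is enough. For uniform loss, the simulations must in general be placed adaptively.

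The results concern the operator (2), and do not decide whether the least squares iteration of [6] itself converges. We have not optimized the logarithmic factors, and the sample sizes contain factors of order $(MH)^{O(d)}$. The optimal dependence on $M$ and $H$, the treatment of unbounded environments, and the numerical performance of the method remain open.

## REFERENCES

[1] M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.*, 47(2):817–848, 2008.

[2] G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.*, 106:270–279, 1963.

[3] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms*, 18(4), 2022.

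[4] G. Balázs, A. György, and C. Szepesvári. Max-affine estimators for convex stochastic programming. arXiv:1609.06331, 2016.

[5] N. Bäuerle and U. Rieder. *Markov Decision Processes with Applications to Finance*. Springer, 2011.

[6] R. Carmona and J. Hinz. Least squares Monte Carlo approach to convex control problems. Preprint.

[7] J. A. De Loera, J. Rambau, and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10:227–236, 1974.

[9] L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9(3):423–449, 2003.

[10] W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.*, 38(3):683–710, 2000.

[11] F. Gao and J. A. Wellner. Entropy of convex functions on $\mathbb R^d$. *Constr. Approx.*, 46:565–592, 2017.

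[12] S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. In *Proc. IEEE CDC-ECC*, pages 1054–1061, 2011.

[13] G. J. Gordon. Stable function approximation in dynamic programming. In *Proc. ICML*, 1995.

[14] L. A. Hannah and D. B. Dunson. Multivariate convex regression with adaptive partitioning. *J. Mach. Learn. Res.*, 14, 2013.

[15] J. Hinz. Optimal stochastic switching under convexity assumptions. *SIAM J. Control Optim.*, 52(1):164–188, 2014.

[16] G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044, 2020.

[17] G. Kur and E. Putterman. Efficient minimax optimal estimators for multivariate convex regression. arXiv:2205.03368, 2022.

[18] Y. Liu and M. A. S. Kolarijani. Fitted Q-iteration via max-plus-linear approximation. arXiv:2409.08422, 2024.

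[19] F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.*, 14:113–147, 2001.

[20] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31(1):114–127, 1984.

[21] M. Mousavi and P. W. Glynn. Shape-constrained estimation of value functions. arXiv:1312.7035, 2013.

[22] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *J. Mach. Learn. Res.*, 9:815–857, 2008.

[23] W. B. Powell. *Approximate Dynamic Programming: Solving the Curses of Dimensionality*. Wiley, 2007.

[24] D. Shah and Q. Xie. Q-learning with nearest neighbors. In *Proc. NeurIPS*, 2018.

[25] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. In *Proc. ICML*, 2006.

[26] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control*, 44(10):1840–1851, 1999.

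[27] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *Proc. ICML*, 2021.

[28] J. Yee. Value iteration for approximate dynamic programming under convexity. arXiv:1802.07243, 2018.

[29] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.
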